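\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Representative codes for weighted combinatorial rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Representative codes for weighted rectangles}
\institute{}
\maketitle

\begin{abstract}
We study how many points are needed to meet every combinatorial rectangle of weight at least $\epsilon$ in $\{1,\ldots,m\}^d$, for the worst assignment of weights with total one. Let $d$ be large and $m^{-d/2}\le\epsilon\le1/4$. First, we show that the bound $md/\epsilon$ given by random sampling is optimal up to a factor $d^{o(1)}$ when $\ln m\ge(\ln d)^{1-o(1)}$, and up to a constant factor when $m\ge d^{d/2}$. Next, for every $m\ge2$ we place the answer between $(m/\epsilon)e^{\Lambda/(\ln\ln d)^6}$ and $(m/\epsilon)e^{3\Lambda}$, where $\Lambda=\min\{\sqrt{m\ln(1/\epsilon)\ln d},\ln d\}$. Finally, we obtain separable convexity spaces of Radon number at most $r$ in which weak $1/4$-nets need $\exp(r^{1-o(1)})$ points.

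\vspace{0.1in}\noindent\textbf{\em Key words:} Representative codes, hitting sets, combinatorial rectangles, weak nets, Radon number.
\end{abstract}

\section{Introduction}
A representative code, or hitting set, is a set of points that meets every large member of a family of sets. For combinatorial rectangles in $\{1,\ldots,m\}^d$ of relative volume at least $\epsilon$, there are such codes of size polynomial in $m$, $1/\epsilon$ and $\ln d$~\cite{llsz}. Motivated by this line of work, Ganesan~\cite{gan} put weights on the points and studied codes that meet every heavy subset of the grid. Here we keep the weights and return to rectangles. Sampling from the weights gives a code of size $md/\epsilon$, and the question is how much can be saved by choosing the points freely. We show that the answer depends on the alphabet. For fixed $\epsilon\le1/4$, a code of size $d^{o(1)}$ always exists if $m=o(\ln d)$. If $m$ is at least a fixed positive power of $d$, then for some weights at most a factor $d^{o(1)}$ can be saved.

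Section~\ref{sec_def} contains the definitions and a reduction used in all our lower bounds (Lemma~\ref{lem_obs}). In Section~\ref{sec_large}, we prove that sampling is nearly optimal for large alphabets (Theorem~\ref{thm_ball}) and optimal for very large ones (Theorem~\ref{thm_line}). In Section~\ref{sec_gen}, we give upper and lower bounds for all alphabets (Theorem~\ref{thm_gen}) and deduce a lower bound for weak nets that is nearly exponential in the Radon number (Corollary~\ref{cor_radon}).

\section{Weighted rectangles}\label{sec_def}
For equal weights, Linial, Luby, Saks and Zuckerman~\cite{llsz} constructed the codes mentioned above. Chandran~\cite{chan} proved lower bounds, and Bhaskara, Desai and Srinivasan~\cite{bds} treated combinatorial shapes. For general weights a representative code is a weak $\epsilon$-net in the sense of Haussler and Welzl~\cite{hw}. Axis-parallel boxes have been studied with emphasis on small $\epsilon$, for instance by Ezra~\cite{ezra}. Moran and Yehudayoff~\cite{my} consider subcubes of the binary cube and record a lower bound of $\log_2d$ at $\epsilon=1/4$. We know of no published lower bound for rectangles that grows faster than logarithmically in $d$.

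Write $[m]=\{1,\ldots,m\}$. A \emph{weight function} is a probability distribution $w$ on $[m]^d$. A \emph{rectangle} is a product $A_1\times\cdots\times A_d$ of arbitrary subsets of $[m]$, called its sides. A set ${\cal B}\subseteq[m]^d$ is an \emph{$\epsilon$-representative code} for $w$ if it meets every rectangle of weight at least $\epsilon$. Its points may have weight zero. Let $b(w,\epsilon)$ be the least size of such a code and let
\[b(m,d,\epsilon):=\max_w b(w,\epsilon).\]
Throughout the paper we assume that
\begin{equation}\label{range}
m\ge2\quad\text{and}\quad m^{-d/2}\le\epsilon\le1/4.
\end{equation}
There are at most $2^{md}$ rectangles, and $\lceil md\ln2/\epsilon\rceil$ independent samples from $w$ miss a given rectangle of weight at least $\epsilon$ with probability less than $2^{-md}$. Hence
\begin{equation}\label{sampling}
b(m,d,\epsilon)\le md/\epsilon.
\end{equation}

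To avoid a codeword, a rectangle must omit one of its entries. We therefore look for a large random set within which every possible codeword has an entry that is cheap to omit.

\begin{definition}
A $(\sigma,\delta)$-obstacle with $n$ entries and $m_0$ symbols consists of a probability space $(\Omega,\mu)$, maps $f_1,\ldots,f_n:\Omega\to[m_0]$ and a random set $Q\subseteq\Omega$ such that $\mathbb E\mu(Q)\ge\sigma$ and
\[\mathbb E\min_{1\le j\le n}\mu\big(Q\cap\{f_j=z_j\}\big)\le\delta\qquad\text{for every }z\in[m_0]^n.\]
\end{definition}

\begin{lemma}\label{lem_obs}
Suppose that there is a $(\sigma,\delta)$-obstacle with $n\le d/2$ entries and $m_0\le m$ symbols, where $\sigma\ge\sqrt2\,\epsilon$. Then
\[b(m,d,\epsilon)\ge\frac m\epsilon\cdot\frac{\sigma^2}{20\,m_0\delta},\]
and this bound is attained or exceeded by a strictly positive weight function.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem_obs}}
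Put $p=\lfloor m/m_0\rfloor$ and $q=\lfloor\sigma/(\sqrt2\epsilon)\rfloor$. By~(\ref{range}) we have $1\le q\le m^{d-n}$, so we can fix distinct points $v_1,\ldots,v_q$ of $[m]^{d-n}$. Identify $[m_0]\times[p]$ with a subset of $[m]$, and let $w$ be the law of
\[\big((f_1(x),I),\ldots,(f_n(x),I),v_J\big),\]
where $x$, $I$ and $J$ are independent, $x$ has law $\mu$, and $I$ and $J$ are uniform in $[p]$ and $[q]$.

Let ${\cal B}\subseteq[m]^d$. Choose $v\in\{v_1,\ldots,v_q\}$ so that the set ${\cal B}_0$ of words of ${\cal B}$ ending in $v$ has size at most $\#{\cal B}/q$. Start from the rectangle $([m_0]\times[p])^n\times\{v\}$. Each $y\in{\cal B}_0$ that lies in it has entries $y_j=(z_j,i_j)$ for $j\le n$. For each such $y$, choose $j$ minimizing $\mu(Q\cap\{f_j=z_j\})$ and delete the symbol $y_j$ from the $j$th side. This deletion removes a part of the event $\{x\in Q,\ v_J=v\}$ of probability at most $\mu(Q\cap\{f_j=z_j\})/(pq)$.

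The resulting rectangle $R$ misses ${\cal B}$, and averaging over $Q$ gives
\[\mathbb Ew(R)\ge\frac1q\left(\sigma-\frac{\#{\cal B}}{pq}\,\delta\right).\]
So if $\#{\cal B}<pq(\sigma-q\epsilon)/\delta$, some rectangle of weight strictly greater than $\epsilon$ misses ${\cal B}$. There are finitely many sets ${\cal B}$, and so this remains true after a small perturbation that makes $w$ positive. The lemma follows from $p\ge m/(2m_0)$, $q\ge\sigma/(2\sqrt2\epsilon)$ and $\sigma-q\epsilon\ge(1-1/\sqrt2)\sigma$.\qed

\section{Large alphabets}\label{sec_large}
Weak nets can be far smaller than nets obtained by sampling, because they can use points that are central for many samples at once. For convex sets in the plane this is the reason that nets of bounded size exist at all (see the discussion in~\cite{my}). In this section we show that rectangles over a large alphabet allow almost no saving of this kind.

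\begin{theorem}\label{thm_ball}
Fix $0<\gamma<1/2$. As $d\to\infty$, uniformly over $m$ and $\epsilon$ satisfying~(\ref{range}) and $\ln m\ge(\ln d)^{1-\gamma}$, we have
\[b(m,d,\epsilon)\ge\frac m\epsilon\,d^{\,1-2\gamma-o(1)}.\]
In particular, if~(\ref{range}) holds and $\ln m\ge(\ln d)^{1-o(1)}$, then
\[b(m,d,\epsilon)=\frac m\epsilon\,d^{\,1-o(1)}.\]
\end{theorem}

\begin{theorem}\label{thm_line}
If $d\ge4$, $m\ge d^{d/2}$ and~(\ref{range}) holds, then
\[\frac{md}{15000\,\epsilon}\le b(m,d,\epsilon)\le\frac{md}\epsilon.\]
\end{theorem}

For Theorem~\ref{thm_ball}, the symbols are unit balls in a Euclidean space and $Q$ is the complement of a random union of balls of radius two. A unit ball that barely protrudes from one of the larger balls is cheap to omit. This follows from the parallelogram law, in the spirit of Behrend~\cite{beh} and of Alon, Moitra and Sudakov~\cite{ams}. The main work is to show that every choice of symbols, one per entry, is very likely to include such a ball. For this we combine a rearrangement inequality with a compression argument of the kind used in learning theory~\cite{lw}. For Theorem~\ref{thm_line}, lines and random subgrids take the place of the two kinds of balls.

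We use the Riesz rearrangement inequality~\cite[Theorem 3.7]{ll} in the following form. If $Y,U\subseteq\mathbb R^k$ have finite volume and $s>0$, then the volume of $\{(y,x)\in Y\times U:\|x-y\|\le s\}$ does not decrease when $Y$ and $U$ are replaced by balls of the same volumes centred at the origin.

\subsubsection*{Proof of Theorem~\ref{thm_ball}}
Let $k$ be the largest integer with $k^{k/2}\le d$, so that $\ln d=(\frac12+o(1))k\ln k$. All estimates below are for large $k$. Let $B(y,s)$ be the closed ball in $\mathbb R^k$ with centre $y$ and radius $s$, and normalize Lebesgue measure so that $\vol B(y,s)=s^k$. Put
\[n=\lfloor d/2\rfloor,\qquad\rho=k^{-\gamma},\qquad\Delta=\frac{(\ln k)^2}k,\qquad m_0=\lceil k^2(1+\rho)^k\rceil,\]
\[V=\left(2+\frac\Delta8\right)^k,\qquad\tau=\frac\Delta{16}\left(\frac\Delta2\right)^{(k-1)/2}.\]
We have $\ln m_0\le k^{1-\gamma}+3\ln k\le(\ln d)^{1-\gamma}$. Thus $m_0\le m$ and $m_0=d^{o(1)}$.

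\medskip\noindent\emph{Step 1: a small set nearly contains few balls.}
For a measurable $U\subseteq\mathbb R^k$ let
\[Y(U):=\{y:\vol(B(y,1+\Delta)\setminus U)<\tau\}.\]
We claim that
\begin{equation}\label{erosion}
\vol U\le V\quad\Longrightarrow\quad\vol Y(U)<(1-\Delta/8)^k.
\end{equation}
If not, choose $Y\subseteq Y(U)$ of volume exactly $(1-\Delta/8)^k$. The Riesz inequality gives
\begin{align}
\tau\vol Y&>\int_Y\vol\big(B(y,1+\Delta)\setminus U\big)\,dy\nonumber\\
&\ge\int_{B(0,1-\Delta/8)}\vol\big(B(y,1+\Delta)\setminus B(0,2+\Delta/8)\big)\,dy.\label{riesz}
\end{align}
Since $k\Delta\to\infty$, at least half of $B(0,1-\Delta/8)$ consists of points $y$ with $\|y\|\ge1-\Delta/4$. For such a $y$, consider the cylinder of all points
\[y+s\frac y{\|y\|}+v,\qquad1+\frac\Delta2\le s\le1+\frac{3\Delta}4,\quad v\perp y,\quad\|v\|^2\le\frac\Delta2.\]
These points have norm at least $2+\Delta/4$. They lie in $B(y,1+\Delta)$ because $(1+3\Delta/4)^2+\Delta/2\le(1+\Delta)^2$. The cylinder contains an ellipsoid with one semi-axis $\Delta/8$ and $k-1$ semi-axes $\sqrt{\Delta/2}$, and this ellipsoid has volume $2\tau$. So the last integral in~(\ref{riesz}) is at least $\tau\vol Y$, a contradiction.

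\medskip\noindent\emph{Step 2: choice of the symbols.}
We show that there are points $y_{j,a}$, for $j\in[n]$ and $a\in[m_0]$, with the following two properties.
\begin{enumerate}
\item[(a)] The set $\Omega:=B(0,\rho)\cap\bigcap_j\bigcup_aB(y_{j,a},1)$ has volume at least $\rho^k/2$.
\item[(b)] For every $z\in[m_0]^n$, the set $U_z:=\bigcup_jB(y_{j,z_j},1+\Delta)$ has volume greater than $V$.
\end{enumerate}
Choose the points independently and uniformly in $B(0,1+\rho)$. If $x\in B(0,\rho)$, then $y_{j,a}\in B(x,1)$ with probability $(1+\rho)^{-k}$. Hence $x\notin\Omega$ with probability at most $ne^{-k^2}=o(1)$, and (a) holds with probability $1-o(1)$ by Markov's inequality.

Suppose that (b) fails for some $z$. Start with $U=\emptyset$, and as long as one of the balls $B(y_{j,z_j},1+\Delta)$ has volume at least $\tau$ outside $U$, add that ball to $U$. The process stops after at most $t:=\lfloor V/\tau\rfloor$ steps. At that time $\vol U\le V$ and $y_{j,z_j}\in Y(U)$ for every $j$. Note that
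\[t\le8\cdot3^k\left(\frac{2k}{(\ln k)^2}\right)^{(k+1)/2}\le2^{-k}k^{k/2}\le2^{-k}d.\]

There are at most $(nm_0+1)^t\le e^{k^2t}$ possibilities for the set $J$ of indices used together with the symbols $(z_j)_{j\in J}$. Fix one of them and condition on the points $y_{j,z_j}$ with $j\in J$. This determines $U$. If $\vol U\le V$, then by~(\ref{erosion}), independently for each $j\notin J$, the probability that $Y(U)$ contains one of $y_{j,1},\ldots,y_{j,m_0}$ is at most
\[m_0\frac{(1-\Delta/8)^k}{(1+\rho)^k}\le2k^2e^{-(\ln k)^2/8}\le\frac12.\]
Therefore (b) fails with probability at most $e^{k^2t}2^{-(n-t)}=o(1)$. We now fix points satisfying (a) and (b).

\medskip\noindent\emph{Step 3: the obstacle.}
Let $\mu$ be uniform on $\Omega$, and let $f_j(x)$ be the least $a$ with $x\in B(y_{j,a},1)$. Let $\Pi$ be a Poisson process in $\mathbb R^k$ with intensity measure $2^{-k-1}\vol$, and put
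\[Q:=\Omega\setminus\bigcup_{u\in\Pi}B(u,2).\]
Each point of $\Omega$ lies in $Q$ with probability $e^{-1/2}$, so $\mathbb E\mu(Q)>0.6$.

Fix $z\in[m_0]^n$. By (b), the probability that $\Pi$ misses $U_z$ is at most
\[\exp\left(-\tfrac12(1+\Delta/16)^k\right)\le e^{-k^2}.\]
Otherwise there are $u\in\Pi$ and $j$ such that $y:=y_{j,z_j}$ satisfies $\|y-u\|\le1+\Delta$. Every $x\in Q$ with $f_j(x)=z_j$ has $\|x-y\|\le1$ and $\|x-u\|>2$. By the parallelogram law,
\[\|x-(2y-u)\|^2=2\|x-y\|^2+2\|y-u\|^2-\|x-u\|^2\le6\Delta.\]
So all such $x$ lie in one ball of volume $(6\Delta)^{k/2}$. By (a), we have a $(0.6,\delta)$-obstacle with
\[\delta=2\rho^{-k}(6\Delta)^{k/2}+e^{-k^2}=k^{-(1/2-\gamma)k+o(k)}=d^{-(1-2\gamma)+o(1)}.\]
Lemma~\ref{lem_obs} and $m_0=d^{o(1)}$ give the first assertion. The second follows from~(\ref{sampling}), since $\gamma$ can then be taken arbitrarily small.\qed

\subsubsection*{Proof of Theorem~\ref{thm_line}}
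The upper bound is~(\ref{sampling}). Let $n=\lfloor d/2\rfloor$ and let $\mu$ be uniform on $\Omega=[n]^n$. Let $f_j(x)$ be the line through $x$ in direction $j$, that is, the set of points agreeing with $x$ outside entry $j$. There are $m_0=n^{n-1}\le m$ lines in each direction.

For $1\le i\le n-1$, a \emph{subgrid of type $i$} is a product $S_1\times\cdots\times S_n$ of independent uniformly chosen subsets of $[n]$ of size $n-i$. It contains a given point with probability $\theta_i^n$, where $\theta_i=1-i/n$. Independently for each $i$, draw a Poisson number of independent subgrids of type $i$, with mean $\frac16i^{-3/2}\theta_i^{-n}$. Let $Q$ be the set of points not covered by any of them. Then
\[\mathbb E\mu(Q)=\exp\left(-\frac16\sum_{i=1}^{n-1}i^{-3/2}\right)\ge e^{-1/2}>0.6.\]

Fix lines $L_1,\ldots,L_n$, where $L_j$ has direction $j$ and fixed entries $y^j_l$ for $l\ne j$. We claim that a subgrid of type $i$ meets at least one of these lines with probability at least $i\theta_i^n$.

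To see this, fix $l$ and condition on all sides except $S_l$. Let $J$ be the set of those $j$ for which $y^j_h\in S_h$ for all $h\notin\{j,l\}$. This set does not depend on the values $y^j_l$. The conditional probability of meeting a line is $0$ if $J=\emptyset$ and $1$ if $l\in J$. In the remaining case it is the probability that $S_l$ meets $\{y^j_l:j\in J\}$. This is at least $\theta_i$, with equality when the values $y^j_l$ coincide. So replacing every $y^j_l$ by $1$ cannot increase the probability of meeting a line. After doing this for each $l$, all the lines pass through $(1,\ldots,1)$. The subgrid then meets one of them whenever exactly one of its sides omits $1$. This has probability $n(1-\theta_i)\theta_i^{n-1}\ge i\theta_i^n$, which proves the claim.

A subgrid of type $i$ that meets a line covers all but $i$ of its points. Hence $N:=\min_j\#(Q\cap L_j)$ satisfies, for integers $0\le s\le n-1$,
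\[\mathbb P(N>s)\le\exp\left(-\frac16\sum_{i=1}^si^{-1/2}\right)\le e^{-\sqrt s/6}.\]
Since $N\le n$, we get $\mathbb EN\le1+\int_0^\infty e^{-\sqrt s/6}\,ds=73$. We thus have a $(0.6,\delta)$-obstacle with $\delta=73n^{-n}$, so that $m_0\delta=73/n\le219/d$. Lemma~\ref{lem_obs} completes the proof.\qed

\section{General alphabets}\label{sec_gen}
Rectangles are an example of a \emph{convexity space}: a family of subsets of a ground set, called convex, that is closed under intersection and contains the empty set and the ground set. A half-space is a convex set with convex complement, and the space is \emph{separable} if every convex set is an intersection of half-spaces. Its \emph{Radon number} is the least $r$ such that every set of $r$ points splits into two parts with intersecting convex hulls.

Moran and Yehudayoff~\cite{my} proved that finite separable spaces of Radon number $r$ have weak $\epsilon$-nets of size $(120r^2/\epsilon)^{4r^2\ln(1/\epsilon)}$. They proved a lower bound linear in $r$ and left the optimal bound open. Keller and Smorodinsky~\cite{ks} and Cho, Holmsen, Jung and Liu~\cite{chjl} have recently studied the exponent of $1/\epsilon$ for fixed $r$. For fixed $\epsilon$, the strongest example that we know is due to Matou\v sek~\cite{mat}: convex sets in $\mathbb R^{r-2}$ can require weak $1/50$-nets of size $\Omega(e^{\sqrt{r/2}})$.

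In this section we estimate $b(m,d,\epsilon)$ for every alphabet size and use the estimate to raise the exponent $\sqrt r$ to $r^{1-o(1)}$ for general separable spaces. Put
\[\kappa:=\ln(1/\epsilon),\qquad\Lambda:=\min\left\{\sqrt{m\kappa\ln d},\ \ln d\right\}.\]

\begin{theorem}\label{thm_gen}
There is an absolute constant $d_0$ such that for all $d\ge d_0$ and all $m$ and $\epsilon$ satisfying~(\ref{range}),
\begin{equation}\label{general}
\frac m\epsilon\exp\left(\frac\Lambda{(\ln\ln d)^6}\right)\le b(m,d,\epsilon)\le\frac m\epsilon\exp(3\Lambda).
\end{equation}
Moreover, let $\beta\in[1,\infty]$ be the ratio of the largest to the smallest value of a weight function $w$, and let $D=m\min\{d,4\ln(\beta/\epsilon)\}$. Then
\begin{equation}\label{upper}
b(w,\epsilon)\le\frac{7m\kappa\ln(2md)}\epsilon\exp\left(2\sqrt{m\kappa\ln(2D)}\right).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor_radon}
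For all sufficiently large $r$ there are a finite separable convexity space of Radon number at most $r$ and a distribution on it for which every weak $1/4$-net has at least $\exp\big(r/(3(\ln r)^6)\big)$ points.
\end{corollary}

For weights of bounded ratio, as in~\cite{gan}, the bound~(\ref{upper}) is $O(\ln d)$ when $m$ and $\epsilon$ are fixed. For unrestricted weights, (\ref{general}) rules out any bound polynomial in $m$, $1/\epsilon$ and $\ln d$. We do not know whether the power of $\ln\ln d$ in~(\ref{general}) can be removed. We also do not close the gap between the exponent $r^{1-o(1)}$ of Corollary~\ref{cor_radon} and the exponent $r^{2+o(1)}$ of~\cite{my}.

The upper bound combines a density increment, as in~\cite{my}, with a sampling step akin to dependent random choice~\cite{fs}. The lower bound uses concentration of measure, in the spirit of~\cite{mat}. To gain the factor $\sqrt{m\kappa}$ in the exponent, we let $Q$ be an intersection of many independent random sets, like the random polytope of Nazarov~\cite{naz}. This gives the following obstacle.

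\begin{lemma}\label{lem_gauss}
Let $\ell,K\ge1$ be integers, let $m_0=2^\ell$ and let $E\ge4\ell K$. There is an $(e^{-2K/m_0},2\ell e^{-E})$-obstacle with $m_0$ symbols and $n$ entries, where
\[\ln n\le\frac{1900\,\ell^3E^2}K\ln(20000\,\ell^3E).\]
\end{lemma}

Let $\Phi$ be the standard normal distribution function. We use the Gaussian isoperimetric inequality~\cite{bor,st}: if a closed set has standard Gaussian measure at least $\Phi(a)$, then the points within distance $s$ of it have measure at least $\Phi(a+s)$. We prove the lemma first, then the theorem and the corollary.

\subsubsection*{Proof of Lemma~\ref{lem_gauss}}
Put
\[\eta=\frac1{10\ell},\qquad u=\sqrt{\frac{2E}K},\qquad k=\left\lceil\frac{36E^2}{K\eta^2}\right\rceil\le\frac{37E^2}{K\eta^2}.\]
Give the space of real $\ell\times k$ matrices the Frobenius norm and the standard Gaussian measure. By Markov's inequality, the ball ${\cal D}$ of radius $\sqrt{2k\ell}$ about the origin has measure at least $1/2$. Let $W_1,\ldots,W_n$ be a maximal subset of ${\cal D}$ with pairwise distances greater than $u$. Comparing volumes,
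\[n\le\left(1+\frac{2\sqrt{2k\ell}}u\right)^{k\ell}\le\left(1+\frac{2\sqrt{37\ell E}}\eta\right)^{k\ell}\le\left(\frac{200\,\ell E}{\eta^2}\right)^{k\ell/2},\]
which gives the stated bound on $\ln n$.

Let $\mu$ be uniform on $\Omega=\{-k^{-1/2},k^{-1/2}\}^k$. The symbols are the $m_0$ diagonal $\ell\times\ell$ matrices with diagonal entries $\pm1$. For each $j$ and $x$, let $f_j(x)$ be a symbol $g$ for which the vector $gW_jx$ has no negative entry. Let $X_1,\ldots,X_K$ be independent standard Gaussian $\ell\times k$ matrices, and put
\[Q:=\{x\in\Omega:\text{each of }X_1x,\ldots,X_Kx\text{ has an entry less than }-\eta\}.\]
Each $X_ix$ is a standard Gaussian vector, and
\[\Phi(\eta)^\ell\le2^{-\ell}(1+\eta)^\ell\le1.11/m_0.\]
Since $1-1.11y\ge e^{-2y}$ for $0\le y\le1/2$, we get
\[\mathbb E\mu(Q)=\big(1-\Phi(\eta)^\ell\big)^K\ge e^{-2K/m_0}.\]

Now fix symbols $z_1,\ldots,z_n$, and let $A$ be the set of matrices within distance $u$ of some $z_jW_j$. Every $W\in{\cal D}$ is within distance $u$ of some $W_j$, and then $z_jW\in A$. So the $m_0$ sets $gA$ cover ${\cal D}$. They all have the same Gaussian measure, and therefore the measure of $A$ is at least
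\[\frac1{2m_0}\ge e^{-4\ell}\ge e^{-u^2/2}\ge\Phi(-u).\]
By Gaussian isoperimetry, $X_i$ is at distance more than $2u$ from $A$ with probability at most $\Phi(-u)\le e^{-u^2/2}$. Hence, except with probability $e^{-Ku^2/2}=e^{-E}$, there are $i$ and $j$ for which $H:=X_i-z_jW_j$ has norm at most $3u$.

Fix such an outcome. If $x\in Q$ and $f_j(x)=z_j$, then $Hx$ has an entry less than $-\eta$. Every row of $H$ has norm at most $3u$, so Hoeffding's inequality for the independent entries of $x$ gives
\[\mu\big(Q\cap\{f_j=z_j\}\big)\le\ell\exp\left(-\frac{k\eta^2}{18u^2}\right)\le\ell e^{-E}.\]
The expected minimum is thus at most $(\ell+1)e^{-E}\le2\ell e^{-E}$.\qed

\subsubsection*{Proof of Theorem~\ref{thm_gen}}
We first prove the lower bound in~(\ref{general}). Put $\lambda=\ln\ln d$, and let $m_0=2^\ell$ be the largest power of two not exceeding $\min\{m,\ln d\}$. For large $d$ we have $1\le\ell\le2\lambda$ and
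\begin{equation}\label{lambda}
\sqrt{\ln d}\le\Lambda\le\ln d,\qquad\Lambda^2\le2m_0\kappa\ln d.
\end{equation}
The last inequality follows from $m<2m_0$ if $m\le\ln d$, and from $\ln d<2m_0$ and $\kappa>1$ otherwise. Apply Lemma~\ref{lem_gauss} with
\[E=\frac{3\Lambda}{\lambda^6},\qquad K=\left\lfloor\min\left\{\frac{3m_0\kappa}8,\frac E{4\ell}\right\}\right\rfloor.\]
The first term of the minimum is at least $\frac34\ln4>1$ and the second tends to infinity. So $K$ is positive and at least half of the minimum. By~(\ref{lambda}),
\[\frac{E^2}K\le\max\left\{\frac{16E^2}{3m_0\kappa},8\ell E\right\}=O\left(\frac{\ln d}{\lambda^5}\right).\]
Consequently $\ln n=O(\lambda^{-1}\ln d)$ with an absolute implied constant, and $n\le d/2$ for large $d$.

The number $\sigma=e^{-2K/m_0}$ satisfies both $\sigma\ge\epsilon^{3/4}\ge\sqrt2\,\epsilon$ and $\sigma\ge e^{-E/4}$. Lemma~\ref{lem_obs} now gives
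\[b(m,d,\epsilon)\ge\frac m\epsilon\cdot\frac{e^{E/2}}{40\,\ell m_0}\ge\frac m\epsilon\,e^{E/3},\]
because $\ln(40\ell m_0)=O(\lambda)=o(E)$. This is the required lower bound.

Next we prove~(\ref{upper}). Put
\[u=\left\lceil\sqrt{\frac{\ln(2D)}{m\kappa}}\,\right\rceil,\qquad t=m(u-1)+1,\qquad\delta=\frac{(2D)^{-1/u}}{em},\qquad s=\left\lfloor\frac\kappa\delta\right\rfloor.\]
A \emph{core} is a rectangle of weight at least $\epsilon$ that is obtained from $[m]^d$ by deleting at most $s$ symbols in total from its sides. There are at most $(md+1)^s$ cores. For a core $C$, let $\nu$ be $w$ conditioned on $C$, with marginals $\nu_1,\ldots,\nu_d$. Call a pair $(j,a)$ \emph{rare} if $\nu_j(a)\le\delta$, and call a point $z$ \emph{central} for $C$ if none of the pairs $(j,z_j)$ is rare.

Every rectangle $R=A_1\times\cdots\times A_d$ of weight at least $\epsilon$ contains all the central points of some core. Indeed, start from $C=[m]^d$. As long as there is a pair $(j,a)$ with $a\notin A_j$ and $w(x_j=a\mid C)>\delta$, delete $a$ from the $j$th side of $C$. Each step multiplies $w(C)$ by at most $e^{-\delta}$ and keeps $R\subseteq C$. So the process stops at a core. For this core all pairs $(j,a)$ with $a\notin A_j$ are rare, as required. It is therefore enough to find a central point for every core.

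A core has at most $D$ rare pairs. The bound $md$ is clear. If $\beta<\infty$, then $\nu(x)\le\beta m^{-d}/\epsilon$ for every $x$. Subadditivity of entropy gives
\[\frac1m\sum_{j,a}\psi\big(m\nu_j(a)\big)=\sum_{j,a}\nu_j(a)\ln\big(m\nu_j(a)\big)\le\sum_x\nu(x)\ln\big(m^d\nu(x)\big)\le\ln\frac\beta\epsilon,\]
where $\psi(y)=y\ln y-y+1\ge0$. A rare pair has $m\nu_j(a)\le1/e$ and hence $\psi(m\nu_j(a))\ge1-2/e>1/4$. So there are at most $4m\ln(\beta/\epsilon)$ rare pairs.

Draw $t$ independent points from $w$, and form $z$ by taking a most frequent symbol in each entry. Each $z_j$ occurs at least $u$ times among the $j$th entries of the samples. Fix a core $C$. With probability at least $\epsilon^t$ all the samples lie in $C$, and conditionally on this they are independent with law $\nu$. Since $t\le mu$, the conditional probability that $z$ is not central is at most
\[D\binom tu\delta^u\le D(em\delta)^u=\frac12.\]
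Thus $z$ is central for $C$ with probability at least $\epsilon^t/2$. By the union bound,
\[\left\lceil2\epsilon^{-t}\big(s\ln(md+1)+1\big)\right\rceil\le\frac{7m\kappa\ln(2md)}\epsilon\,(2D)^{1/u}\,e^{m\kappa(u-1)}\]
independent copies of $z$ include a central point for every core with positive probability. By the choice of $u$, each of the last two factors is at most $\exp\sqrt{m\kappa\ln(2D)}$. This proves~(\ref{upper}).

It remains to deduce the upper bound in~(\ref{general}). If $m\kappa\ge\ln d$, then $\Lambda=\ln d$ and~(\ref{sampling}) suffices. Otherwise $m$ and $\kappa$ are at most $\ln d$. Then
\[\ln(2D)\le(1+o(1))\ln d\qquad\text{and}\qquad7\kappa\ln(2md)=e^{o(\Lambda)},\]
so~(\ref{upper}) is at most $(m/\epsilon)e^{(2+o(1))\Lambda}$.\qed

\subsubsection*{Proof of Corollary~\ref{cor_radon}}
Take the rectangles of $[m]^d$ with $m=\lfloor r/2\rfloor$ and $d=2^{m-1}$. Every rectangle is an intersection of half-spaces $\{x:x_j\ne a\}$, so the space is separable.

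Suppose that every splitting of a set $Y$ gives two parts with disjoint hulls. Disjoint rectangles have disjoint sides in some entry. Hence each subset of $Y$ has the form $\{y\in Y:y_j\in A\}$ for some $j\in[d]$ and $A\subseteq[m]$. It follows that $2^{\#Y}\le d\,2^m=2^{2m-1}$, and so the Radon number is at most $2m\le r$.

For $\epsilon=1/4$ and large $r$ we have $\Lambda=\ln d\ge r/3$ and $\ln\ln d\le\ln r$. The lower bound in~(\ref{general}) gives the result.\qed

\end{document}
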